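# A NORMAL FORM FOR THE EPIGRAPH OF THE PSEUDOSPECTRAL ABSCISSA, WITH APPLICATIONS TO SMOOTHNESS AND MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke, Lewis, and Overton showed that if the rightmost eigenvalues of a matrix are nonderogatory and $\epsilon$ is small, then the $\epsilon$-pseudospectral abscissa is locally the maximum of finitely many smooth functions with linearly independent gradients. We describe its local structure at *every* complex square matrix and for *every* $\epsilon>0$. After an analytic change of coordinates, its epigraph is locally the product of a Euclidean space and explicit convex sets, one for each rightmost point of the pseudospectrum. These sets depend only on a list of integer partitions, which classifies the epigraph completely up to local diffeomorphism. We deduce a necessary and sufficient condition for a representation as a finite maximum of smooth functions, and show that it is equivalent to partial smoothness. For almost every complex matrix the condition holds for all $\epsilon>0$. For small $\epsilon$ we find the weakest hypothesis on the Jordan form that guarantees it. Finally, for almost every affine family with complex data, it holds at all local minimizers, for all $\epsilon>0$ simultaneously.

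**Key words.** pseudospectrum, pseudospectral abscissa, eigenvalue optimization, normal form, partial smoothness, nonnegative matrix polynomial, robust stability

**AMS subject classifications.** Primary, 15A18, 49J52; Secondary, 58K40, 90C31, 93D09

## 1. Introduction.

The $\epsilon$-pseudospectral abscissa $\alpha_\epsilon(A)$ is the largest real part that an eigenvalue can reach when the matrix $A$ undergoes a complex perturbation of spectral norm at most $\epsilon$. Minimizing it is a way to design robustly stable systems. The function is nonsmooth, so both optimality conditions and algorithms depend on the form that the nonsmoothness takes.

The main theorem of Burke, Lewis, and Overton [5, Thm. 8.2] identifies this form under two hypotheses: the eigenvalues of $A$ with largest real part are nonderogatory, and $\epsilon$ is small. In that case $\alpha_\epsilon$ has a *regular representation* near $A$, as a maximum of finitely many smooth functions with linearly independent gradients. Two consequences, local Lipschitz continuity and subdifferential regularity, are now known to need neither hypothesis [15, 11]. The representation itself, however, can fail. Our aim is to find what replaces it, and to decide exactly when it survives.

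Our main result holds for all $A$ and all $\epsilon>0$. To each rightmost point of the pseudospectrum we attach a partition $k_1\ge\cdots\ge k_r$. Here $r$ is the multiplicity of the least singular value at the point, and the numbers $2k_l$ are orders of contact in the vertical direction. We show that the epigraph of $\alpha_\epsilon$ is given locally by one constraint
$$\operatorname{diag}(y^{2k_1},\dots,y^{2k_r})+Q(y)\succeq0\quad\text{for all real }y$$
for each rightmost point. The coefficients of all the lower order polynomials $Q$ form part of an analytic coordinate system. When every partition is $(1)$, this statement reduces to the regular representation.

Sections 2 and 3 fix notation and review earlier work. In section 4 we define the list of partitions, which we call the *type*, and in section 5 we study the convex sets above. Section 6 contains the main result, Theorem 6.1 (normal form). There we also show that the type, up to order, is a complete local invariant of the epigraph, and that the matrices of each type form a manifold of known codimension.

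The remaining sections return to the regular representation. In section 7 we prove that it exists if and only if every partition is $(1)$, and if and only if $\alpha_\epsilon$ is partly smooth. It follows that almost every complex matrix has one for all $\epsilon>0$. Section 8 concerns small $\epsilon$. We replace the nonderogatory hypothesis by the weakest possible condition on the Jordan form, and show that even this condition is unnecessary for a generic member of any nonscalar similarity class. In section 9 we show that, in a generic affine family, the other singularities never occur at a local minimizer, whatever the value of $\epsilon$. All our genericity statements refer to complex data. We make no such claims for real or otherwise structured families.

## 2. Notation.

We regard the space $\mathbf M^n$ of complex $n\times n$ matrices as a Euclidean space of dimension $2n^2$, with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. The symbol $\|X\|$ denotes the spectral norm, and $\mathbf H^r_+$ is the cone of positive semidefinite Hermitian $r\times r$ matrices. For $\epsilon\ge0$ let
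$$\alpha_\epsilon(Z)=\max\{\operatorname{Re}z:\sigma_{\min}(Z-zI)\le\epsilon\}.$$
We call the points attaining this maximum the *maximizers*. The function $\alpha=\alpha_0$ is the spectral abscissa. A matrix $Z$ is *stable* if $\alpha(Z)<0$, and an eigenvalue with real part $\alpha(Z)$ is *active*. From now on $\epsilon>0$.

We use two facts from [5, sections 3 and 4, and Thm. 5.4].

* **(A)** The value $\alpha_\epsilon(Z)$ is jointly continuous and strictly increasing in $\epsilon$, including at $\epsilon=0$.
* **(B)** For real $x\ge\alpha(Z)$, we have $x\le\alpha_\epsilon(Z)$ if and only if $\sigma_{\min}(Z-(x+iy)I)=\epsilon$ for some real $y$.

For a holomorphic matrix function $F$ we write $F^\sharp(y)=F(\bar y)^*$, and we call $F$ *self-adjoint* if $F^\sharp=F$. The *partial multiplicities* of $F$ at an isolated zero of $\det F$ are the positive exponents in its local Smith form [10]. They are unchanged when $F$ is multiplied on either side by an invertible holomorphic function.

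To a triple $p=(Z,\epsilon,x)$, with $x$ real, we associate the monic self-adjoint quadratic
$$P_p(y)=(Z^*-xI+iyI)(Z-xI-iyI)-\epsilon^2I.$$

For normal cones $N_S$, subdifferentials $\partial f$, and regularity we follow [20]. A locally Lipschitz regular function $f$ is *partly smooth* at $A$ [14] if there is a $C^2$ manifold $\mathcal M$ through $A$ with three properties: the restriction $f|_{\mathcal M}$ is $C^2$; the normal space to $\mathcal M$ at $A$ is the subspace parallel to the affine hull of $\partial f(A)$; and $\partial f$ is continuous at $A$ relative to $\mathcal M$. For the Tarski–Seidenberg theorem and the dimension theory of semialgebraic sets, see [3].

## 3. Related ideas.

Small pseudospectra near a nonderogatory matrix were studied further in [6]. Lewis and Pang proved that $\alpha_\epsilon$ is Lipschitz near any given matrix when $\epsilon$ is small [15, 16]. They also reduced the question for general $\epsilon$ to a conjecture that maximizers are never critical points of the resolvent norm [15]. Gürbüzbalaban and Overton [11] proved this conjecture. These are first-order results. Higher smoothness has been established, following [5, Thm. 8.1], under nondegeneracy assumptions on the maximizer [1, 18]. For the closely related $\mathbf H_\infty$ norm, see [4] for regularity in the frequency variable and [21] for subgradients.

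Our method is that of versal deformations, due to Arnold [2]. It has been applied to the boundary of the stability domain [13] and to ellipticity domains of scalar polynomials in generic families [17]. We need a Hermitian version of the Weierstrass preparation theorem, close to one of Dencker [8]. The key new fact is that the matrices near $A$ *always* unfold the singularities at all the maximizers fully and independently. No genericity is required.

We first record three essentially known facts in the form we need.

LEMMA 3.1 (positivity). *Let $p=(Z,\epsilon,x)$ with $x>\alpha(Z)$. Then $\alpha_\epsilon(Z)<x$ if and only if $P_p\succ0$ on $\mathbf R$, and $\alpha_\epsilon(Z)\le x$ if and only if $P_p\succeq0$ on $\mathbf R$.*

*Proof.* For real $y$, the least eigenvalue of $P_p(y)$ is $\sigma^2_{\min}(Z-(x+iy)I)-\epsilon^2$. It is positive for large $|y|$, so (B) gives the first claim. For the second, apply the first to every $\epsilon'\in(0,\epsilon)$ and use (A). ∎

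The next result is a smooth version of classical spectral factorization [10].

PROPOSITION 3.2 (spectral factorization). *The map*
$$\Phi(W)(y)=(W^*+iyI)(W-iyI)$$
*is a real-analytic diffeomorphism from the stable matrices onto the monic self-adjoint quadratics that are positive definite on $\mathbf R$.*

*Proof.* The derivative at $W$ is
$$E\mapsto iy(E-E^*)+W^*E+E^*W.$$
If this polynomial vanishes, then $E=E^*$ and $W^*E+EW=0$, so stability forces $E=0$. Both spaces have real dimension $2n^2$, so $\Phi$ is a local diffeomorphism.

Suppose the images of a sequence of stable matrices converge to a positive definite polynomial. The sequence is bounded, because $\Phi(W)(0)=W^*W$. Any cluster point has spectral abscissa at most zero and has no imaginary eigenvalue, so it is stable. Thus $\Phi$ is proper. Its target is convex, so it is a covering map onto a simply connected set. Its domain is connected, being star-shaped about $-I$. Hence $\Phi$ is bijective. ∎

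In particular, $\Phi$ carries $\{W:\alpha_\epsilon(W)\le0\}$ onto a convex set. The last fact is the theorem of Gürbüzbalaban and Overton [11], for which we include a short proof.

LEMMA 3.3 (noncriticality). *Let $z$ be a maximizer for $\alpha_\epsilon(A)$, and let the unit vectors $u,v$ satisfy*
$$(A-zI)v=\epsilon u,\qquad(A-zI)^*u=\epsilon v.\tag{3.1}$$
*Then $u^*v$ is real and negative.*

*Proof.* The function $f(w)=\epsilon v^*(A-wI)^{-1}u$ is holomorphic near the half-plane $\operatorname{Re}w\ge\operatorname{Re}z$, and $|f|\le1$ on that half-plane. It vanishes at infinity, while $f(z)=1$ and $f'(z)=u^*v/\epsilon$. Write $f(w)=1+c(w-z)^k+\cdots$ with $c\ne0$. Then $\operatorname{Re}(ce^{ik\theta})\le0$ for $|\theta|\le\pi/2$. This forces $k=1$ and $c<0$. ∎

## 4. Types.

Fix $A\in\mathbf M^n$ and $\epsilon_0>0$, and put
$$x_0=\alpha_{\epsilon_0}(A),\qquad p_0=(A,\epsilon_0,x_0),\qquad P_0=P_{p_0}.$$
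By (A), the matrix $A-x_0I$ is stable. By Lemma 3.1, $P_0\succeq0$ on $\mathbf R$. The polynomial $\det P_0$ is monic of degree $2n$. If its distinct real zeros are $y_1<\cdots<y_s$, then the maximizers are the points $z_j=x_0+iy_j$.

LEMMA 4.1 (diagonal form). *For each $j$ there are integers $k_1\ge\cdots\ge k_r\ge1$ and a matrix function $T_j$, holomorphic and invertible near $0$, such that*
$$T_j^\sharp(y)P_0(y_j+y)T_j(y)=\operatorname{diag}(y^{2k_1},\dots,y^{2k_r},1,\dots,1).\tag{4.1}$$

*Proof.* By Rellich's theorem [12], a Hermitian matrix depending analytically on one real variable has analytic eigenvalues and an analytic orthonormal basis of eigenvectors. The eigenvalues of $P_0(y_j+y)$ are nonnegative and not identically zero. Each is therefore an even power of $y$ times a positive analytic function. Divide each eigenvector by the square root of that function, and extend holomorphically. ∎

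The exponents $2k_l$ are the partial multiplicities of $P_0$ at $y_j$, so they are uniquely determined.

DEFINITION 4.2. *Let $\kappa_j$ be the partition $(k_1,\dots,k_r)$ in* (4.1)*, let $r_j$ be its number of parts, and let $|\kappa_j|$ be their sum. The* type *of $(A,\epsilon_0)$ is the list $\tau=(\kappa_1,\dots,\kappa_s)$. The type is* simple *if every $\kappa_j$ equals $(1)$.*

Thus $r_j$ is the multiplicity of $\sigma_{\min}(A-z_jI)$. The type is simple exactly when, at each maximizer, this singular value is simple and has positive second derivative in the vertical direction. Counting zeros of $\det P_0$ shows that $\sum_j|\kappa_j|\le n$.

The type can also be read from the Hamiltonian matrix used to compute $\alpha_\epsilon$ in [5]. With $W=A-x_0I$, we have
$$\left(\begin{bmatrix}-W^*&\epsilon_0I\\-\epsilon_0I&W\end{bmatrix}-iyI\right)\begin{bmatrix}\epsilon_0^{-1}(W-iyI)&I\\I&0\end{bmatrix}=\begin{bmatrix}-\epsilon_0^{-1}P_0(y)&-W^*-iyI\\0&-\epsilon_0I\end{bmatrix}.$$
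Hence the numbers $2k_l$ are the sizes of its Jordan blocks at $iy_j$. Their evenness is familiar from the theory of Riccati equations; see [19]. Since block sizes are determined by rank conditions, the pairs of any given type form a semialgebraic set.

*Example* 1 (nonsimple types). For $A=0$ we have $P_0(y)=y^2I$, so the type consists of the single partition $(1,\dots,1)$. Next take
$$A=\begin{bmatrix}i&2\\0&-i\end{bmatrix},\qquad p=(A,1,\sqrt2).$$
Then $\det P_p(y)=y^4$ and $P_p(0)\ne0$. Hence $\alpha_1(A)=\sqrt2$, and the type consists of the single partition $(2)$, although $A$ has distinct eigenvalues.

PROPOSITION 4.3 (all types occur). *For each $\epsilon>0$, every nonempty list of partitions with $\sum_j|\kappa_j|\le n$ is the type of some pair $(W,\epsilon)$.*

*Proof.* Let $M\in\mathbf M^n$ be block diagonal, with a $k\times k$ Jordan block with eigenvalue $j$ for each part $k$ of $\kappa_j$, and with any remaining diagonal entries equal to $i$. The polynomial $P(y)=(yI-M^*)(yI-M)$ is positive semidefinite on $\mathbf R$. Each of the Jordan blocks gives a block of $P$ with determinant $(y-j)^{2k}$ and a one-dimensional kernel at $j$. That block has the single partial multiplicity $2k$. By Proposition 3.2, $P+\epsilon^2I=\Phi(W)$ for a stable matrix $W$. Lemma 3.1 gives $\alpha_\epsilon(W)=0$, so $(W,\epsilon)$ has the required type. ∎

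## 5. Model sets.

For a partition $\kappa=(k_1,\dots,k_r)$, let
$$D_\kappa(y)=\operatorname{diag}(y^{2k_1},\dots,y^{2k_r}).$$
Let $V_\kappa$ be the real vector space of self-adjoint $r\times r$ matrix polynomials $Q$ with
$$\deg Q_{hl}<2\min(k_h,k_l)\quad\text{for all }h,l.$$
We give it any Euclidean norm. Its dimension is
$$d(\kappa)=2\sum_{h,l=1}^r\min(k_h,k_l).$$
The *model set* is the closed convex set
$$C_\kappa=\{Q\in V_\kappa:D_\kappa(y)+Q(y)\succeq0\text{ for all }y\in\mathbf R\}.$$
For instance, $C_{(1)}=\{ay+b:a^2\le4b\}$. We write $E_{ll}$ for the $l$th diagonal matrix unit. The space $V_\kappa$ contains every self-adjoint polynomial of degree at most one.

LEMMA 5.1 (zeros). *Let $Q\in V_\kappa$.*

(i) *The polynomial $\det(D_\kappa+Q)$ is monic of degree $2|\kappa|$.*

(ii) *Given $\delta>0$, if $Q$ is small enough then $D_\kappa(y)+Q(y)\succ0$ for all real $y$ with $|y|\ge\delta$.*

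(iii) *If $D_\kappa+Q$ has partial multiplicities $2k_1,\dots,2k_r$ at a real point $c$, then $D_\kappa(y)+Q(y)=D_\kappa(y-c)$.*

*Proof.* We have $\deg Q_{hl}<k_h+k_l$, so expanding the determinant gives (i). The same bound shows that the entries $Q_{hl}(y)/|y|^{k_h+k_l}$ of $D_\kappa^{-1/2}QD_\kappa^{-1/2}$ are $O(\|Q\|)$, uniformly for $|y|\ge\delta$. This gives (ii).

The affine space $D_\kappa+V_\kappa$ is invariant under real translations of $y$, so in (iii) we may assume $c=0$. The Smith form shows that every entry of $D_\kappa+Q$ is divisible by $y^{2k_r}$. The last row and column of $Q$ have degree less than $2k_r$, so they vanish. Delete the last row and column, and use induction on $r$. ∎

We view normals to $C_\kappa$ as linear functionals on $V_\kappa$. For $y\in\mathbf R$ and $v\in\mathbf C^r$, define
$$e_{y,v}(R)=-v^*R(y)v\qquad(R\in V_\kappa).$$

LEMMA 5.2 (normals). *For small $Q\in C_\kappa$, the cone $N_{C_\kappa}(Q)$ consists of the finite sums of functionals $e_{y,v}$ with $(D_\kappa+Q)(y)v=0$. In particular,*
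$$N_{C_\kappa}(0)=\{R\mapsto-\operatorname{tr}(XR(0)):X\in\mathbf H^r_+\},$$
*and this cone is linearly isomorphic to $\mathbf H^r_+$.*

*Proof.* By Lemma 5.1(ii), near zero the set $C_\kappa$ is given by $\varphi\le0$, where
$$\varphi(Q)=\max\{-v^*(D_\kappa+Q)(y)v:-1\le y\le1,\ \|v\|=1\}.$$
This is the maximum of a compact family of affine functions, so its subdifferential is the convex hull of the active gradients. Since $\varphi(I)<0$, that subdifferential generates the normal cone wherever $\varphi=0$. ∎

The normal cone at zero detects only $r$. To detect the parts $k_l$, we measure how quickly the normals move. Call a nonzero normal *extreme* if it lies on an extreme ray of the normal cone. Let $\nu$ be an extreme normal to a closed set $S$ at a point $a$. The *order* of $\nu$ is the least integer $k\ge1$ for which
$$\operatorname{dist}(\nu',N_S(a))=O\big(\|a'-a\|^{1/(2k-1)}\big),\tag{5.1}$$
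uniformly over $a'\in S$ near $a$ and extreme normals $\nu'$ at $a'$ near $\nu$.

A $C^2$ diffeomorphism transforms normals by a linear isomorphism that depends on the base point in a Lipschitz way. Since the exponent in (5.1) is at most one, such a diffeomorphism preserves order.

LEMMA 5.3 (order). *Let $S$ be a product of finitely many model sets and a Euclidean space. The extreme normals to $S$ at zero are the functionals $e_{0,v}$, with $v\ne0$, acting on a single factor $V_\kappa$. The order of $e_{0,v}$ is*
$$k(v)=\min\{k_l:v_l\ne0\}.$$

*Proof.* The first claim follows from Lemma 5.2. By the same lemma, an extreme normal at a nearby point has the form $e_{y,w}$ on a single factor. If it is close to $e_{0,v}$, then the factor is the same. Restricting to constant polynomials shows that $ww^*$ is close to $vv^*$.

Let $Q$ be the component of the nearby point in this factor. The nonnegative function $w^*(D_\kappa+Q)w$ vanishes at $y$, and hence so does its derivative:
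$$\sum_l2k_l\,y^{2k_l-1}|w_l|^2=-w^*Q'(y)w.$$
No two terms on the left have opposite signs, and $|y|\le1$. Therefore $|y|^{2k(v)-1}=O(\|Q\|)$. Since $\|e_{y,w}-e_{0,w}\|=O(|y|)$, the order is at most $k(v)$.

For the reverse inequality, take $t>0$ small. Let $Q_t$ be diagonal, with $l$th entry
$$-t^{2k_l}-2k_lt^{2k_l-1}(y-t)$$
if $v_l\neq0$, and zero otherwise. In the first case the $l$th entry of $D_\kappa+Q_t$ is nonnegative and vanishes only at $t$, by strict convexity. Thus $Q_t\in C_\kappa$ and $\|Q_t\|=O(t^{2k(v)-1})$. The functional $e_{t,v}$ is normal at $Q_t$, where we set the other components to zero.

This normal is extreme. Indeed, suppose it is a sum of nonzero normals $e_{y,w}$. Restricting to constants shows that every $w$ is a multiple of $v$, and this forces $y=t$.

Finally, choose $l$ with $v_l\ne0$. All normals at zero annihilate $yE_{ll}$, whereas $e_{t,v}(yE_{ll})=-t|v_l|^2$. So the left side of (5.1) is at least a constant multiple of $t$, and (5.1) requires $k\ge k(v)$. ∎

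We next show that the models absorb all small analytic perturbations. Let $n\ge r$, put $k_l=0$ for $r<l\le n$, and write $\hat D=D_\kappa\oplus I_{n-r}$. We identify $Q\in V_\kappa$ with $Q\oplus0$.

Fix $\delta>0$. Let $\mathcal A$ be the Banach algebra of series $F=\sum_{a\ge0}F_ay^a$, with $F_a\in\mathbf M^n$ and finite norm $\sum_a\|F_a\|\delta^a$. Let $\mathcal A_{\rm sa}$ be its self-adjoint part. Let $\pi$ be the linear map on $\mathcal A$ that keeps, in entry $(h,l)$, only the terms of degree less than $2\min(k_h,k_l)$. Then $\pi$ projects $\mathcal A_{\rm sa}$ onto $V_\kappa$, and
$$\pi(X\hat D)=\pi(\hat DX)=0\quad\text{for all }X\in\mathcal A.\tag{5.2}$$

When all the exponents are equal, the following lemma is essentially the analytic case of [8, Thm. 2.1]. As there, the proof uses the inverse function theorem. Unequal exponents are also considered in [8], in a form different from the one we need.

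LEMMA 5.4 (preparation). *There are real-analytic maps $X$ and $Q$, from a neighborhood of $\hat D$ in $\mathcal A_{\rm sa}$ into $\mathcal A$ and $V_\kappa$ respectively, that vanish at $\hat D$ and satisfy*
$$F=(I+X(F))^\sharp\,(\hat D+Q(F))\,(I+X(F)).$$
*The derivative of $Q$ at $\hat D$ is $\pi$.*

*Proof.* Let $\mathcal T\subset\mathcal A$ be the closed real subspace of lower triangular series whose diagonal entries have real coefficients. Consider the polynomial map
$$(X,Q)\in\mathcal T\times V_\kappa\ \mapsto\ (I+X)^\sharp(\hat D+Q)(I+X)\in\mathcal A_{\rm sa}.$$
Its derivative at zero sends $(X,Q)$ to $X^\sharp\hat D+\hat DX+Q$. For $h>l$ we have $k_h\le k_l$, and the $(h,l)$ entry of this expression is $y^{2k_h}X_{hl}+Q_{hl}$. The $(h,h)$ entry is $2y^{2k_h}X_{hh}+Q_{hh}$.

In both cases, the entry is split into its terms of degree at least $2k_h$ and its terms of lower degree. The derivative is therefore a bounded bijection, and the analytic inverse function theorem in Banach spaces applies. The last claim follows from (5.2). ∎

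## 6. The normal form.

We keep the notation of section 4, and abbreviate $D_{\kappa_j},V_{\kappa_j},C_{\kappa_j}$ to $D_j,V_j,C_j$.

THEOREM 6.1 (normal form). *Let $A\in\mathbf M^n$ and $\epsilon_0>0$ be arbitrary, with type $(\kappa_1,\dots,\kappa_s)$. There is a real-analytic map*
$$\Psi=(\Psi_1,\dots,\Psi_s)$$
*from a neighborhood of $p_0$ into $V_1\times\cdots\times V_s$, with $\Psi(p_0)=0$, such that the following hold for all $p=(Z,\epsilon,x)$ near $p_0$.*

(i) *We have $\alpha_\epsilon(Z)\le x$ if and only if $\Psi_j(p)\in C_j$ for all $j$.*

(ii) *The partial derivative of $\Psi$ with respect to $Z$ is surjective.*

(iii) *The real zeros of $\det P_p$ are the numbers $y_j+y$, where $y$ is a real zero of $\det(D_j+\Psi_j(p))$. Corresponding zeros have the same partial multiplicities.*

(iv) *The constant coefficient of each polynomial $\partial_x\Psi_j(p_0)$ is positive definite.*

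*Proof.* Choose $\delta>0$ so that the intervals $[y_j-\delta,y_j+\delta]$ are disjoint and every $T_j^{\pm1}$ lies in $\mathcal A$. The map
$$F_j(p)=T_j^\sharp\,P_p(y_j+\cdot)\,T_j\in\mathcal A_{\rm sa}$$
is polynomial in $p$, and $F_j(p_0)=\hat D_j$ by (4.1). Apply Lemma 5.4 with the partition $\kappa_j$, and define $\Psi_j(p)=Q(F_j(p))$.

For $p$ near $p_0$, the series $I+X(F_j(p))$ is invertible in $\mathcal A$. On $|y|\le\delta$, the functions $P_p(y_j+y)$ and $(D_j+\Psi_j(p))(y)\oplus I$ are therefore congruent through an invertible holomorphic function. On the real line outside the $s$ intervals, $P_p$ is positive definite, by compactness and because it is monic. By Lemma 5.1(ii), $D_j+\Psi_j(p)$ is positive definite for real $|y|\ge\delta$. This proves (iii). It also shows that $P_p\succeq0$ on $\mathbf R$ exactly when every $\Psi_j(p)$ lies in $C_j$. Since $x>\alpha(Z)$ near $p_0$, Lemma 3.1 gives (i).

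Let a dot denote a directional derivative at $p_0$. By Lemma 5.4,
$$\dot\Psi_j=\pi_j\big(T_j^\sharp\,\dot P(y_j+\cdot)\,T_j\big).\tag{6.1}$$
Since $A-x_0I$ is stable, Proposition 3.2 shows that varying $Z$ alone can make $\dot P$ any self-adjoint polynomial of degree at most one.

To prove (ii), choose arbitrary targets $Q_j\in V_j$. Hermite interpolation at the real nodes $y_j$ gives a self-adjoint polynomial $G$ with
$$G(y_j+y)=T_j^\sharp(y)^{-1}Q_j(y)T_j(y)^{-1}+O(y^{2n})\qquad(j=1,\dots,s).$$
All parts of $\kappa_j$ are at most $n$, so $\pi_j(T_j^\sharp G(y_j+\cdot)T_j)=Q_j$. It remains to lower the degree of $G$.

Because $P_0$ is monic, we can divide to obtain $G=BP_0+R$ with $\deg R\le1$. Averaging this identity with its adjoint gives
$$\tfrac12(R+R^\sharp)=G-\tfrac12(BP_0+P_0B^\sharp).$$
With $B$ and $P_0$ evaluated at $y_j+y$, we have
$$T_j^\sharp BP_0T_j=\big(T_j^\sharp B(T_j^\sharp)^{-1}\big)\hat D_j,\qquad T_j^\sharp P_0B^\sharp T_j=\hat D_j\big(T_j^{-1}B^\sharp T_j\big).$$
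By (5.2), $\pi_j$ annihilates both expressions. Hence the choice $\dot P=\frac12(R+R^\sharp)$ gives $\dot\Psi_j=Q_j$ for every $j$ at once. This proves surjectivity at $p_0$, and therefore nearby.

Finally, let $K_j$ consist of the first $r_j$ columns of $T_j(0)$. These columns are a basis of $\ker P_0(y_j)$, and (6.1) gives
$$\dot\Psi_j(0)=K_j^*\dot P(y_j)K_j.\tag{6.2}$$
For a unit vector $v$ in that kernel, put $u=(A-z_jI)v/\epsilon_0$. Then (3.1) holds, and in the direction $(\dot Z,0,\dot x)$ we have
$$v^*\dot P(y_j)v=2\epsilon_0\big(\langle uv^*,\dot Z\rangle-(u^*v)\dot x\big).\tag{6.3}$$
Since $u^*v<0$ by Lemma 3.3, property (iv) follows. ∎

By (ii) and the submersion theorem, the epigraph of $\alpha_{\epsilon_0}$ near $(A,x_0)$ is analytically diffeomorphic to
$$C_1\times\cdots\times C_s\times\mathbf R^{\,2n^2+1-\sum_jd(\kappa_j)}\tag{6.4}$$
near zero. As a first consequence we recover the known first-order theory [15, 11], together with a dimension formula that we need later.

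COROLLARY 6.2 (subgradients). *The function $\alpha_{\epsilon_0}$ is locally Lipschitz and regular at $A$. Its subdifferential there is the convex hull of the matrices $uv^*/(u^*v)$, over all maximizers and all unit vectors satisfying* (3.1)*. Moreover,*
$$\dim\partial\alpha_{\epsilon_0}(A)=\sum_jr_j^2-1.$$

*Proof.* The epigraph is locally the preimage of a closed convex set under a submersion. It is therefore regular, and its normal cone is the image of $\prod_jN_{C_j}(0)$ under the injective adjoint of the derivative [20, Ex. 6.7]. By Lemma 5.2, this cone is linearly isomorphic to $\prod_j\mathbf H^{r_j}_+$. By (6.2) and (6.3), it is generated by the pairs $(uv^*/(u^*v),-1)$. In particular it contains no nonzero horizontal vector. The claims follow from [20, Thms. 8.9 and 9.13]. ∎

The next result shows that the type contains no redundant information.

THEOREM 6.3 (classification). *For $A,A'\in\mathbf M^n$ and $\epsilon,\epsilon'>0$, the following are equivalent.*

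(i) *The types of $(A,\epsilon)$ and $(A',\epsilon')$ agree up to the order of the partitions.*

(ii) *A local real-analytic diffeomorphism of $\mathbf M^n\times\mathbf R$ sends $(A,\alpha_\epsilon(A))$ to $(A',\alpha_{\epsilon'}(A'))$ and carries $\operatorname{epi}\alpha_\epsilon$ locally onto $\operatorname{epi}\alpha_{\epsilon'}$.*

(iii) *A local $C^2$ diffeomorphism does the same.*

*Proof.* The description (6.4) gives (i) ⇒ (ii), and (ii) ⇒ (iii) is trivial. By Lemma 5.3, the set of extreme normals to (6.4) at zero has $s$ connected components, one for each factor $C_j$. In the $j$th component, the normals of order at least $k$ are the $e_{0,v}$ with $v$ supported on $\{l:k_l\ge k\}$. They span a real space of dimension $(\#\{l:k_l\ge k\})^2$. These dimensions determine $\kappa_j$, and $C^2$ diffeomorphisms preserve them. Hence (iii) ⇒ (i). ∎

We can also say how often each type occurs.

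THEOREM 6.4 (strata). *Let $\tau=(\kappa_1,\dots,\kappa_s)$, with $s\ge1$ and $\sum_j|\kappa_j|\le n$. The pairs $(Z,\epsilon)$ of type $\tau$ form a nonempty real-analytic submanifold $S_\tau$ of $\mathbf M^n\times(0,\infty)$, of codimension*
$$c(\tau)=\sum_j\big(d(\kappa_j)-1\big)-1,$$
*on which $\alpha_\epsilon(Z)$ is real-analytic. The same holds in $\mathbf M^n$ for each fixed $\epsilon>0$.*

*Proof.* Nonemptiness is Proposition 4.3. Let $(A,\epsilon_0)\in S_\tau$, and define
$$\Gamma_j=\{D_j(\cdot-c)-D_j:c\in\mathbf R\}\subset V_j.$$
One coefficient of $D_j(\cdot-c)-D_j$ is a nonzero multiple of $c$, so $\Gamma_j$ is an embedded analytic curve. We claim that, near $p_0$, the graph of $\alpha_\epsilon(Z)$ over $S_\tau$ equals $\Psi^{-1}(\Gamma_1\times\cdots\times\Gamma_s)$.

If $\Psi_j(p)\in\Gamma_j$ for all $j$, then Theorem 6.1 and Lemma 3.1 show that $x=\alpha_\epsilon(Z)$ and that the type is $\tau$. Conversely, let $p$ lie on the graph. Then $\det P_p$ has $2\sum_j|\kappa_j|$ real zeros, counted with multiplicity. By Theorem 6.1(iii) and Lemma 5.1(i), every $\det(D_j+\Psi_j(p))$ has only real zeros. There are just $s$ distinct zeros in all, so each $j$ contributes exactly one. The ordering of the zeros shows that its partition is $\kappa_j$. Lemma 5.1(iii) now gives $\Psi_j(p)\in\Gamma_j$, proving the claim.

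By Theorem 6.1(ii), the graph is a manifold of codimension $\sum_j(d(\kappa_j)-1)$. The tangent line to $\Gamma_j$ at zero is spanned by $D_j'$, whose constant coefficient vanishes. By Theorem 6.1(iv), the $x$-direction is therefore not tangent to the graph. So projection along $x$ embeds a neighborhood of $p_0$ in the graph. By continuity of $\alpha_\epsilon(Z)$, the image is a neighborhood of $(A,\epsilon_0)$ in $S_\tau$. The argument is unchanged if $\epsilon$ is held fixed. ∎

A simple type has codimension $s-1$. Every other type has codimension at least $2$, with equality for the single partition $(2)$. A multiple least singular value at a maximizer requires codimension at least $6$.

## 7. Smoothness and regular representation.

We can now say exactly when a representation of the kind in [5, Thm. 8.2] exists. In the result below, the construction of the functions $\gamma_j$ is classical sensitivity analysis, as in [5, Thm. 8.1]. The new points are the independence of their gradients for arbitrary $\epsilon_0$, and the converse implications.

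THEOREM 7.1 (criterion for a regular representation). *Let $A\in\mathbf M^n$ and $\epsilon_0>0$ be arbitrary, with maximizers $z_1,\dots,z_s$. The following are equivalent.*

(i) *The pair $(A,\epsilon_0)$ has simple type.*

(ii) *There are real-analytic functions $\gamma_1,\dots,\gamma_s$, all equal to $\alpha_{\epsilon_0}(A)$ at $(A,\epsilon_0)$, such that*
$$\alpha_\epsilon(Z)=\max_j\gamma_j(Z,\epsilon)\quad\text{for }(Z,\epsilon)\text{ near }(A,\epsilon_0),$$
*and the gradients $\nabla_Z\gamma_j(A,\epsilon_0)$ are linearly independent.*

(iii) *Near $A$, the function $\alpha_{\epsilon_0}$ is a maximum of finitely many $C^2$ functions.*

(iv) *The function $\alpha_{\epsilon_0}$ is partly smooth at $A$.*

*Proof.* Write $f=\alpha_{\epsilon_0}$.

(i) ⇒ (ii). Here $\Psi_j(p)=a_j(p)y+b_j(p)$, and $\Psi_j(p)\in C_j$ means that $b_j-a_j^2/4\ge0$. At $p_0$ the left side has gradient $\nabla b_j$, and $\partial_xb_j>0$ by Theorem 6.1(iv). By the implicit function theorem, the inequality is locally equivalent to $x\ge\gamma_j(Z,\epsilon)$, where $\gamma_j$ is analytic and
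$$\nabla_Z\gamma_j(A,\epsilon_0)=-\frac{\nabla_Zb_j(p_0)}{\partial_xb_j(p_0)}.$$
Theorem 6.1(i) and continuity give the representation. Theorem 6.1(ii) gives the independence.

(ii) ⇒ (iii) is trivial. For (ii) ⇒ (iv), take $\mathcal M$ to be the manifold on which all the functions $\gamma_j(\cdot,\epsilon_0)$ agree. Along it, $\partial f$ is the convex hull of their gradients.

(iii) ⇒ (i). Suppose $f=\max_hf_h$ near $A$. The normal cone to $\operatorname{epi}f$ at $(Z,f(Z))$ is generated by the vectors $(\nabla f_h(Z),-1)$ for the indices $h$ attaining the maximum. At $A$ this cone is polyhedral and isomorphic to $\prod_j\mathbf H_+^{r_j}$, so every $r_j$ is $1$. For $Z$ near $A$, an index attaining the maximum at $Z$ also attains it at $A$. Since the gradients are locally Lipschitz, (5.1) holds with $k=1$. Lemma 5.3 then gives $\kappa_j=(1)$ for all $j$.

(iv) ⇒ (i). Put $\rho=\sum_jr_j^2$. By Corollary 6.2, the graph of $f|_{\mathcal M}$ is a $C^2$ manifold of codimension $\rho$ in $\mathbf M^n\times\mathbf R$. It lies in the epigraph, so its tangent space at $(A,x_0)$ is orthogonal to the normal cone of the epigraph. That cone has dimension $\rho$, so the tangent space is its full orthogonal complement. By Lemma 5.2, this complement consists of the directions for which $\dot\Psi_j(0)=0$ for all $j$.

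Fix $j$. By surjectivity, there is a $C^2$ curve $p(t)=(Z(t),\epsilon_0,f(Z(t)))$ through $p_0$, with $Z(t)\in\mathcal M$, such that
$$\Psi_j(p(t))=tyE_{11}+O(t^2)\in C_j.\tag{7.1}$$
Let $k_1$ be the largest part of $\kappa_j$. Evaluating the $(1,1)$ entry of $D_j+\Psi_j(p(t))$ at $y=-Kt$ gives
$$(Kt)^{2k_1}-Kt^2+c_0t^2\ge0$$
for small $t$, where $c_0$ does not depend on $K$. Taking $K>c_0$ shows that $k_1=1$. Since $j$ was arbitrary, all parts of all the partitions equal $1$.

Continuity of $\partial f$ along $\mathcal M$ gives $\dim\partial f(Z(t))\ge\rho-1$ for small $t$. By Corollary 6.2, the squares of the nullities of $P_{p(t)}$ at its real zeros sum to at least $\rho$. On the other hand, each partial multiplicity is at least two. So Theorem 6.1(iii) and Lemma 5.1(i) show that the nullities at the zeros near each $y_h$ sum to at most $r_h$.

These bounds are compatible only if, for each $h$, there is a single zero near $y_h$ and it has nullity $r_h$. Thus the nonnegative monic quadratic $D_j+\Psi_j(p(t))$ vanishes at some real point $c$, and so equals $(y-c)^2I$. By (7.1), the matrix $tE_{11}+O(t^2)$ is then a multiple of the $r_j\times r_j$ identity. Hence $r_j=1$. ∎

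Example 1 now shows that neither hypothesis of [5, Thm. 8.2] can simply be deleted. Nevertheless, the restriction on $\epsilon$ is almost never needed.

COROLLARY 7.2 (all values of $\epsilon$). *Outside a closed semialgebraic subset of $\mathbf M^n$ of positive codimension, every matrix satisfies the conditions of Theorem* 7.1 *for every $\epsilon_0>0$.*

*Proof.* By Theorem 6.4, the pairs of nonsimple type form a semialgebraic set of dimension at most $(2n^2+1)-2$. Projecting to $\mathbf M^n$ and taking the closure cannot increase the dimension. ∎

## 8. Small pseudospectra.

We now fix $A$ and let $\epsilon$ tend to zero. Let $m$ be the largest size of a Jordan block belonging to an active eigenvalue. For each active eigenvalue $\lambda$, with spectral projector $\Pi_\lambda$, put
$$L_\lambda=(A-\lambda I)^{m-1}\Pi_\lambda.$$
The rank of $L_\lambda$ is the number of Jordan blocks of size $m$ at $\lambda$. Let $\ell=\max_\lambda\|L_\lambda\|>0$, and call $\lambda$ *dominant* if $\|L_\lambda\|=\ell$.

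THEOREM 8.1 (small $\epsilon$). *Suppose the largest singular value of $L_\lambda$ is simple for each dominant $\lambda$. Then $(A,\epsilon)$ has simple type, and hence a regular representation, for all small $\epsilon>0$.*

*Proof.* Let $g(z)=\sigma_{\min}(A-zI)$. For active $\lambda$, the Laurent expansion of the resolvent shows that
$$G_\lambda(z)=(z-\lambda)^m(zI-A)^{-1}$$
extends holomorphically to $\lambda$, with value $L_\lambda$. For $z\neq\lambda$ nearby,
$$g(z)=\frac{|z-\lambda|^m}{\|G_\lambda(z)\|}.$$
If $\lambda$ is dominant and $0<\ell'<\ell$, then $g(\lambda+(\ell'\epsilon)^{1/m})\le\epsilon$ for small $\epsilon$. Therefore
$$\liminf_{\epsilon\downarrow0}\frac{(\alpha_\epsilon(A)-\alpha(A))^m}{\epsilon}\ge\ell.\tag{8.1}$$

Suppose that along some sequence $\epsilon\downarrow0$ there are maximizers $z_\epsilon$ whose partitions differ from $(1)$. After passing to a subsequence, they converge to an active eigenvalue $\lambda$. We have
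$$(\alpha_\epsilon(A)-\alpha(A))^m\le|z_\epsilon-\lambda|^m=\epsilon\|G_\lambda(z_\epsilon)\|,$$
so (8.1) shows that $\lambda$ is dominant.

Near $\lambda$, the largest singular value of $G_\lambda(z)$ is then simple, positive, and real-analytic. Consequently $\sigma_{\min}(A-z_\epsilon I)$ is simple. Moreover,
$$g(z)^{2/m}=|z-\lambda|^2\,\|G_\lambda(z)\|^{-2/m}$$
is real-analytic near $\lambda$, with positive definite Hessian. The vertical derivative of $g$ vanishes at the maximizer $z_\epsilon$, so its second vertical derivative is positive there. The partition at $z_\epsilon$ is thus $(1)$, a contradiction. ∎

If the active eigenvalues are nonderogatory, as assumed in [5], then each $L_\lambda$ has rank at most one and the theorem applies. Much less is needed.

COROLLARY 8.2 (the role of the Jordan form).

(i) *Every matrix similar to $A$ has a regular representation for all sufficiently small $\epsilon>0$ (the threshold depending on the matrix) if and only if no active eigenvalue of $A$ has two Jordan blocks of size $m$.*

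(ii) *If $A$ is not a multiple of $I$, then for all $S$ in a dense open set of invertible complex matrices, $SAS^{-1}$ has a regular representation for all sufficiently small $\epsilon>0$.*

*Proof.* (i) Under the stated condition each $L_\lambda$ has rank at most one, throughout the similarity class, so Theorem 8.1 applies.

If the condition fails, consider the Jordan form $J$ of $A$. Its pseudospectrum is the union of those of its blocks, and for small $\epsilon$ only active blocks can attain $\alpha_\epsilon(J)$. Up to an imaginary shift, each active block is the restriction of an active block of size $m$ to an invariant subspace. Restriction cannot decrease the least singular value, so all active blocks of size $m$ attain $\alpha_\epsilon(J)$. Two of them are identical, and they produce a maximizer with a multiple least singular value. By Theorem 7.1 there is no regular representation.

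(ii) Fix an active $\lambda$ with $L=L_\lambda\ne0$. The set of $S$ for which $SLS^{-1}$ has a simple largest singular value is open. By Theorem 8.1, it suffices to show that each of these finitely many sets is dense. Since we may replace $A$ by any similar matrix, we need only find such $S$ arbitrarily near $I$.

If $m=1$, then $L$ is a projector, and $L\neq I$ because $A$ is not scalar. If $m>1$, then $L^2=0$. In an orthonormal basis adapted to the range of $L$ we have, respectively,
$$L=\begin{bmatrix}I&B\\0&0\end{bmatrix}\qquad\text{or}\qquad L=\begin{bmatrix}0&B\\0&0\end{bmatrix}.$$
In both cases it suffices to make the largest eigenvalue of $BB^*$ positive and simple. In the first case, conjugation by $\left[\begin{smallmatrix}I&X\\0&I\end{smallmatrix}\right]$ replaces $B$ by $B-X$, and an arbitrarily small $X$ achieves this. In the second case $B\neq0$. Take a unit eigenvector $w$ for the largest eigenvalue of $BB^*$, and conjugate by $(I+tww^*)\oplus I$ with $t>0$ small. ∎

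By contrast, the spectral abscissa is subdifferentially regular only when all the active eigenvalues are nonderogatory [7].

## 9. Minimizers.

An affine family that crosses one of the manifolds in Theorem 6.4 transversally still meets it after a small perturbation. Nonsimple types therefore cannot in general be removed from a family. We show that they can be removed from its minimizers. The proof counts dimensions in the graph of the subdifferential, an idea used for general semialgebraic problems in [9].

THEOREM 9.1 (generic minimizers). *For each $q\ge1$ there is a closed semialgebraic subset of $(\mathbf M^n)^{q+1}$, of positive codimension, outside which every $(A_0,\dots,A_q)$ has the following property. For every $\epsilon>0$ and every stationary point $t\in\mathbf R^q$ of*
$$t\mapsto\alpha_\epsilon(Z(t)),\qquad Z(t)=A_0+t_1A_1+\cdots+t_qA_q,$$
*the pair $(Z(t),\epsilon)$ has simple type. In particular, $\alpha_\epsilon$ has a regular representation at $Z(t)$ for every local minimizer $t$.*

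*Proof.* Consider the semialgebraic set
$$\mathcal B=\{(Z,\epsilon,Y):(Z,\epsilon)\text{ has nonsimple type},\ Y\in\partial\alpha_\epsilon(Z)\}.$$
By Theorem 6.4 and Corollary 6.2, its part over $S_\tau$ has dimension
$$2n^2+1-c(\tau)+\sum_jr_j^2-1=2n^2+1-\sum_j\big(d(\kappa_j)-1-r_j^2\big).$$
For a partition $(k)$ with one part, the last summand is $2k-2$. For a partition with $r\ge2$ parts we have $d(\kappa)\ge2r^2$, so the summand is at least $3$. Hence $\dim\mathcal B\le2n^2-1$.

By the chain rule [20, Thm. 10.6], the point $t$ is stationary exactly when some $Y\in\partial\alpha_\epsilon(Z(t))$ is orthogonal to $A_1,\dots,A_q$. Corollary 6.2 shows that every subgradient has trace one, so $Y\neq0$. Now consider all tuples $(Z,\epsilon,Y,t,A_1,\dots,A_q)$ with $(Z,\epsilon,Y)\in\mathcal B$, $t\in\mathbf R^q$, and each $A_h$ orthogonal to $Y$. They form a semialgebraic set of dimension at most
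$$(2n^2-1)+q+q(2n^2-1)=2n^2(q+1)-1.$$
Every family that violates the conclusion is the image of such a tuple under the map
$$(Z,\epsilon,Y,t,A_1,\dots,A_q)\mapsto\Big(Z-\sum_ht_hA_h,\ A_1,\dots,A_q\Big).$$
The closure of the image is the required exceptional set. ∎

As $\epsilon\to\infty$, the function $\alpha_\epsilon(Z)-\epsilon$ tends to the largest eigenvalue of $(Z+Z^*)/2$ [5, Thm. 3.2]. The limiting problem behaves quite differently.

*Example* 2 (the limit of large $\epsilon$). Let $n=2$ and $q=3$, and take $A_1,A_2,A_3\in\mathbf M^2$ close to a fixed basis of the traceless Hermitian matrices. The largest eigenvalue of the Hermitian part of $Z(t)$ is half its trace plus the norm of its traceless part. The trace has small gradient in $t$, while the traceless part is an invertible affine function of $t$. The minimum therefore occurs where the traceless part vanishes, so the optimal eigenvalue is double for an open set of data.

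For the same data, $\alpha(Z(t))$ grows linearly in $\|t\|$, so every $\alpha_\epsilon$ attains its minimum on the family. By Theorem 9.1, for almost all these data and every finite $\epsilon>0$, the least singular value is simple at each maximizer of each optimal matrix.
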